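# Overlap-Adaptive Noise Learns the Treatment Effect at Equipoise

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlap-adaptive regularization (OAR) estimates the conditional average treatment effect (CATE) by perturbing training inputs more strongly where overlap is low. We ask what this procedure estimates when the target model is flexible. In high dimension, a perturbed input reveals its noise level, and hence its overlap. A noise-free test input therefore looks like a patient with propensity score 1/2. We prove that the population minimizer of OAR noise regularization converges to the CATE of the *nearest patient in equipoise*. In particular, if clinicians favor the better treatment, it finds no effect for anyone. With $d$ covariates, this collapse sets in at noise variance of order $d^{-1/3}$ for every well-conditioned log-concave design, and of order $d^{-1}$ when the additional covariates are binary. Both scales are sharp, and we find the exact critical limit for Gaussian and binary designs. Quadratic models trained on polynomially many samples exploit the same leak from the scale $d^{-1/2}$, under noise and under dropout. Finally, we give two modifications of OAR with dimension-free guarantees.

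## 1 Introduction

Two-stage meta-learners estimate the CATE by regressing a pseudo-outcome on the covariates (Nie & Wager, 2021; Kennedy, 2023). This regression is hardest where one of the treatments is rare. Melnychuk et al. (2026) therefore proposed *overlap-adaptive regularization* (OAR). Its two parametric versions apply Gaussian noise or dropout to each training input. The noise level is zero at propensity score 1/2 and grows as the propensity score approaches 0 or 1. The aim is a flexible fit where overlap is good, and a fit closer to the average treatment effect (ATE) where it is poor.

Melnychuk et al. (2026) derived the effect of these perturbations for linear target models, where they amount to quadratic penalties. A linear model, however, cannot be flexible in one region and rigid in another. The intended behavior needs a richer model, and so we ask: **what does OAR estimate when the target model is flexible?**

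The answer comes from a side effect of the construction. The noise level is a function of the patient, and the same level is applied to every covariate. Covariates that are irrelevant to the treatment effect thus become measurements of the patient's overlap, and risk minimization uses them. At test time there is no noise, so these measurements report perfect overlap for everybody.

We make three contributions. **(1)** We show that the OAR minimizer collapses to the CATE at the nearest point of equipoise, and we find the sharp noise scale at which this happens. **(2)** We give exact limits at the critical scale and for quadratic target models. **(3)** We show how to keep the regularization overlap-adaptive while avoiding the collapse.

## 2 Related Work

**Regularizing meta-learners.** The DR-learner (Kennedy, 2023), R-learner (Nie & Wager, 2021) and IVW-learner (Fisher, 2024) minimize weighted squared losses (Morzywolek et al., 2023). OAR adds overlap-dependent regularization to any of them. We study its noise and dropout versions, and not its kernel version.

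**Noise injection.** Over all functions, the noise-injected squared loss is minimized by a kernel smoother (Webb, 1994). For small noise in fixed dimension, noise injection acts as a gradient penalty (Bishop, 1995). When the noise level depends on the training point, the smoother is of *sample-point* type, and such smoothers are known to be non-local (Terrell & Scott, 1992).

**Recovering the noise level.** A single high-dimensional input can reveal its noise level. This explains why blind diffusion models work (Kadkhodaie et al., 2026; Sahraee-Ardakan et al., 2026). Shen (2026) obtains minimax rates for estimating the level, including the rate $d^{-1/2}$ for strongly log-concave signals, which a norm statistic attains. The same mechanism underlies our results. Sec. 4.3 explains what is different here.

**Input-dependent perturbations.** Súkeník et al. (2022) show that robustness certificates for input-dependent smoothing force the noise level to be nearly constant in high dimension. They also report mixed experimental results for training with such noise. Rong et al. (2022) show that input-dependent masks leak labels in feature-removal benchmarks. To our knowledge, no earlier work identifies the function that training with input-dependent noise learns on clean high-dimensional inputs.

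## 3 Preliminaries

**Notation.** We observe covariates $X\in\mathbb R^d$, a binary treatment $A$ and a square-integrable outcome $Y$. The propensity score is $\pi$, the overlap weight is $\nu=\pi(1-\pi)$, and the CATE is $\tau$. We write $|\cdot|$ for the Euclidean norm and $\|f\|^2=\mathbb E f(X)^2$, with inner product $\langle\cdot,\cdot\rangle$. Errors are thus measured on *clean* inputs. The $N(0,vI)$ density, in any dimension, is $\varphi_v$.

**Meta-learners.** We assume consistency, unconfoundedness and strong overlap, and we give the learner the true nuisance functions. Each meta-learner has a weight $\rho\ge0$ and a pseudo-outcome $\phi$ with
$$\mathbb E[\rho\mid X]=w(X),\qquad \mathbb E[\rho\phi\mid X]=w(X)\tau(X).\tag{1}$$
Here $w=1$ for the DR-learner and $w=\nu$ for the R- and IVW-learners. In all cases $0<\inf w\le w\le1$.

**Problem setup.** Write $X=(T,U)\in\mathbb R^k\times\mathbb R^m$ with $d=k+m$, and let $\pi$ and $\tau$ depend on $T$ only. The baseline outcome may depend on all of $X$. We keep $k$, $\pi$ and $\tau$ fixed and let $d\to\infty$. The function $\tau$ is bounded and continuous. We consider three designs.

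- **Log-concave.** $X$ is centered with density $e^{-V}$, where $V\in C^2$ and $\alpha I\preceq\nabla^2V\preceq LI$ for constants $0<\alpha\le L$ that do not depend on $d$. No independence is assumed.
- **Gaussian.** The special case $X\sim N(0,I_d)$.
- **Binary.** $T$ has a fixed positive continuous density. The vector $U$ is independent of $T$ and has an arbitrary law on $\{0,1\}^m$.

The log-concave class and Gaussian noise are rotation invariant. For them, $T$ can therefore be any $k$-dimensional orthogonal projection of the covariates.

**OAR.** The noise level is $\lambda(t)=\varepsilon\,\ell(t)$, with strength $\varepsilon=\varepsilon_d\in(0,1]$. The shape $\ell:\mathbb R^k\to[0,\bar\ell]$ is fixed and Lipschitz, and $\mathcal E=\{\ell=0\}$ has Lebesgue measure zero. Up to normalization, Melnychuk et al. (2026) use
$$\ell=\frac1{4\nu}-1,\qquad \ell=-\log(4\nu),\qquad \ell=\frac1{16\nu^2}-1 .$$
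All three qualify if $\pi$ is Lipschitz and $\{\pi=1/2\}$ is a null set. For all three, $\mathcal E=\{\pi=1/2\}$ is the *equipoise set*. The OAR risk is
$$\mathcal L(g)=\mathbb E\big[\rho\,(\phi-g(\tilde X))^2\big].\tag{2}$$
For **noise regularization**, $\tilde X=X+\sqrt{\lambda(T)}\,\xi$ with $\xi\sim N(0,I_d)$. For **dropout**, each coordinate is independently multiplied by $1+\lambda(T)$ with probability $1/(1+\lambda(T))$, and by $0$ otherwise.

**The flexible minimizer.** By (1), $\mathcal L(g)$ equals $\mathbb E[w(T)(\tau(T)-g(\tilde X))^2]$ plus a constant. For noise regularization, its minimizer over all measurable functions is therefore
$$g^*(x)=\frac{\mathbb E[w(T)\tau(T)\varphi_{\lambda(T)}(x-X)]}{\mathbb E[w(T)\varphi_{\lambda(T)}(x-X)]}.\tag{3}$$
We use this version, which is continuous at every $x=(t,u)$ with $t\notin\mathcal E$. For fixed $d$, it is the large-sample limit of the empirical minimizer, by the law of large numbers. The debiasing term of Melnychuk et al. (2026) has mean zero at the true propensity score, so it does not change the population risk.

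## 4 Equipoise collapse

### 4.1 General result

If $\mathcal E\neq\emptyset$, let $\Pi(t)$ be the point of $\mathcal E$ nearest to $t$. It is unique for almost every $t$.

> **Proposition 1 (Collapse and its threshold).** Let $h=d^{-1/3}$ for the log-concave design and $h=d^{-1}$ for the binary design. The following holds for OAR noise regularization with any of the three meta-learners.
>
> (a) If $\varepsilon/h\to0$, then $\|g^*-\tau\|\to0$.
>
> (b) If $\varepsilon/h\to\infty$ and $\mathcal E\ne\emptyset$, then $\|g^*-\tau\circ\Pi\|\to0$.

*Proof.* See Appendix B.3. We bound the denominator of (3) from below at clean inputs. We then discard patients whose noise level is too large, and compare the remaining ones level by level. ∎

**Interpretation.** Part (b) covers every fixed $\varepsilon$, however small. The limit depends on the CATE only through its values on the null set $\mathcal E$. It is the same for all three regularization functions and all three meta-learners. A patient with propensity score 0.55 is moved to equipoise just like a patient with propensity score 0.95. Along $\mathcal E$, on the other hand, no smoothing remains.

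Constant noise behaves differently. If $\ell$ is constant and $U$ is independent of $T$, the factor involving $U$ cancels in (3). Then $g^*$ does not depend on $d$, and it converges to $\tau$ whenever $\varepsilon\to0$.

> **Corollary 1.** Suppose that the better treatment is the more likely one, that is, $\operatorname{sign}\tau=\operatorname{sign}(\pi-1/2)$, and that $\mathcal E=\{\pi=1/2\}$. Under the conditions of Proposition 1(b), $\|g^*\|\to0$.

*Proof.* The CATE vanishes on $\mathcal E$. ∎

### 4.2 The critical scale

Between the two regimes, patients are moved part of the way. Let $\psi(y)=y^2/4$ for the Gaussian design and $\psi(y)=\tfrac12\log y$ for the binary design. For $s,t\notin\mathcal E$ and $\kappa\ge0$, define
$$J_t(s)=\frac{|t-s|^2}{2\ell(s)}+\kappa\,\psi(\ell(s)).\tag{4}$$

> **Proposition 2 (Exact critical limit).** Suppose that $d\varepsilon^3\to\kappa$ in the Gaussian design, or $d\varepsilon\to\kappa$ in the binary design, with $\kappa\in[0,\infty)$. For almost every $t$, the function $J_t$ has a unique minimizer $\Pi_\kappa(t)$, and
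> $$\|g^*-\tau\circ\Pi_\kappa\|\to0 .$$
> If $\kappa>0$, then $\Pi_\kappa(t)\ne t$ wherever $\ell$ has a nonzero gradient. If $t$ has a unique nearest point in $\arg\min\ell$, the minimizers of $J_t$ converge to that point as $\kappa\to\infty$.

*Proof.* See Appendix B.4, which applies Laplace's method to (3). ∎

**Interpretation.** The proposition allows $\min\ell>0$. Putting a floor under the noise level therefore does not remove the displacement.

**Example.** Take the binary design with $k=1$. Let $\bar t$ be $t$ clipped to $[-2,2]$, and let $\pi(t)=\frac12(1+\bar t/\sqrt{1+\bar t^2})$, so that $0.05<\pi<0.95$. The shape $\ell=1/(4\nu)-1$ equals $\bar t^2$. Fix $0<|t|\le2$. Points with $|s|>2$ have $J_t(s)>J_t(t)$. For the other points, the substitution $y=t/s$ gives $J_t=(y-1)^2/2-\kappa\log|y|+\kappa\log|t|$. Hence
$$\Pi_\kappa(t)=\frac{2t}{1+\sqrt{1+4\kappa}}.$$
When $d\varepsilon\to2$, OAR learns $\tau(t/2)$ in place of $\tau(t)$ on this interval, although the noise variance tends to zero.

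### 4.3 Difference from the literature

**Difference to retargeting.** Overlap weights change which patients count in the loss, but the unconstrained minimizer remains $\tau$. Overlap-dependent noise changes the minimizer itself.

**Difference to blind denoising.** In the results of Kadkhodaie et al. (2026) and Shen (2026), the noise level does not depend on the signal, and the input is a typical noisy sample. Here the level is a function of the signal, and the clean test input is *atypical* under the training law. The answer is then decided by large deviations, and the threshold differs from the estimation scale $d^{-1/2}$.

Informally, explaining a clean input by a patient at distance $D$ with noise level $v$ costs $D^2/(2v)$ in log-likelihood for the displacement. In the log-concave design, it costs a further amount of order $dv^2$ for the absent noise. The two costs balance at $v\asymp d^{-1/3}$.

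## 5 Instantiations and remedies

### 5.1 Quadratic target models

A restricted model need not reproduce (3) at atypical inputs. We now show that a simple nonlinear class, trained on a finite sample, already exploits the leak.

Let $\mathsf P$ be the orthogonal projection onto polynomials of degree at most two in $T$, and write $f^\perp=f-\mathsf Pf$. Let $\hat g$ minimize $n^{-1}\sum_{i=1}^n\mathbb E_{\rm noise}(\phi_i-g(\tilde X_i))^2$ over all polynomials of degree at most two on $\mathbb R^d$, given $n$ i.i.d. observations.

> **Proposition 3 (Quadratic models, noise and dropout).** Consider the Gaussian design and the DR-learner, with $\mathbb E[\phi^2\mid X]$ bounded uniformly in $d$. Let $\varepsilon\to0$, $d\varepsilon^2\to\kappa\in[0,\infty]$ and $n/d^6\to\infty$. If $\ell$ is not constant, then for both noise regularization and dropout,
> $$\|\hat g-\tau\|^2\xrightarrow{\ p\ }\|\tau^\perp\|^2+b^2\Big(\|\mathsf P\ell\|^2+\frac2\kappa\Big),\qquad b=\frac{\langle\tau^\perp,\ell^\perp\rangle}{\|\ell^\perp\|^2+2/\kappa}.$$
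> The mean of $\hat g$ over clean inputs converges in probability to $\mathrm{ATE}-b\,\mathbb E\ell(T)$. At $\kappa=0$, both $b$ and the second summand are read as zero. If $\ell$ is constant, then $\|\hat g-\tau\|^2\to\|\tau^\perp\|^2$ in probability for every $\kappa$.

*Proof.* See Appendix B.5. By symmetry, the population fit uses $U$ only through $|U|^2$, which measures $\ell(T)$ during training. ∎

**Interpretation.** Constant regularization attains the best error available in the class. Once $\varepsilon$ is of order $d^{-1/2}$ or larger, OAR is strictly worse unless $\langle\tau^\perp,\ell^\perp\rangle=0$. The model spends the leaked information on the part of the CATE that it cannot otherwise represent. For example, if $\tau=\ell$ and $\kappa=\infty$, then $b=1$ and $\hat g\to0$, which is again the effect at equipoise. We have not optimized the exponent in the sample size.

### 5.2 OAR without collapse

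We adapt two existing ideas. The first is consistency regularization (Zheng et al., 2016; Yang et al., 2023). **Anchored OAR** fits the pseudo-outcome at the clean input and uses the perturbation only in a penalty:
$$\mathcal L_{\rm a}(g)=\mathbb E\big[\rho\,(\phi-g(X))^2\big]+\mathbb E\big[\rho\,(g(\tilde X)-g(X))^2\big].$$

The second is the *balloon* smoother (Terrell & Scott, 1992), implemented by loss-conditional training (Dosovitskiy & Djolonga, 2020). **Decoupled OAR** draws a noise level $\Lambda$ independently of the data, from a positive density on $(0,\infty)$. It minimizes $\mathbb E[\rho\,(\phi-g(X+\sqrt\Lambda\,\xi,\Lambda))^2]$ and predicts $g(x,\lambda(t))$. The overlap thus sets the noise level only at test time.

> **Proposition 4 (Dimension-free guarantees).**
>
> (a) For affine $g$, $\mathcal L_{\rm a}(g)=\mathcal L(g)$ under both noise regularization and dropout.
>
> (b) Take any covariate law and any class $\mathcal G$, and let $g_{\rm a}$ minimize $\mathcal L_{\rm a}$ over $\mathcal G$. For every $f\in\mathcal G$ that depends only on $t$,
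> $$\mathbb E[w(g_{\rm a}-\tau)^2]\le\mathbb E[w(f-\tau)^2]+\mathbb E(f(\tilde T)-f(T))^2 .$$
> If $f$ is $a$-Lipschitz, the last term is at most $a^2\varepsilon\bar\ell k$ for noise and $a^2\varepsilon\bar\ell\,\mathbb E|T|^2$ for dropout.
>
> (c) If $U$ is independent of $T$, the continuous minimizer of the decoupled risk is
> $$g(x,v)=\frac{\mathbb E[w(T)\tau(T)\varphi_v(t-T)]}{\mathbb E[w(T)\varphi_v(t-T)]}.$$
> For $t$ in the support of $T$, it tends to $\tau(t)$ as $v\to0$, and to $\mathbb E[w\tau]/\mathbb E[w]$ as $v\to\infty$.

*Proof.* See Appendix B.6. ∎

**Interpretation.** By (a), anchoring keeps the explicit penalties that Melnychuk et al. (2026) derived for linear models. By (b), its squared population error is $O(\varepsilon)$ in every dimension when $\tau\in\mathcal G$ is Lipschitz. By (c), the decoupled DR-learner moves from the CATE at equipoise towards the ATE as the regularization grows, which is the behavior OAR was designed for.

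## 6 Discussion

**Scope.** Our results concern perturbations of the input, as in the definition of OAR. The experiments of Melnychuk et al. (2026) perturb a learned hidden layer. We do not analyze that setting, and our results do not contradict the gains reported there. Propositions 1, 2 and 4 describe population minimizers, while Proposition 3 describes an empirical minimizer. None of them describes the path of an optimization algorithm.

**Conclusion.** Noise whose level depends on the patient also carries information about the patient. In high dimension, a flexible model reads this information, and OAR then estimates the treatment effect at equipoise. The proofs never use that $\ell$ is a function of the overlap, so they apply to other input-dependent noise levels as well.

## References

- Bakry, D., Gentil, I., Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
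- Bishop, C. M. (1995). Training with noise is equivalent to Tikhonov regularization. *Neural Computation.*
- Dosovitskiy, A., Djolonga, J. (2020). You only train once: Loss-conditional training of deep networks. *ICLR.*
- Fisher, A. (2024). Inverse-variance weighting for estimation of heterogeneous treatment effects. *ICML.*
- Kadkhodaie, Z., Pooladian, A.-A., Chewi, S., Simoncelli, E. (2026). Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639.
- Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics.*
- Melnychuk, V., Frauen, D., Schweisthal, J., Feuerriegel, S. (2026). Overlap-adaptive regularization for conditional average treatment effect estimation. *ICLR.* arXiv:2509.24962.
- Morzywolek, P., Decruyenaere, J., Vansteelandt, S. (2023). On a general class of orthogonal learners for the estimation of heterogeneous treatment effects. arXiv preprint.
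- Nie, X., Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika.*
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum.*
- Rong, Y., Leemann, T., Borisov, V., Kasneci, G., Kasneci, E. (2022). A consistent and efficient evaluation strategy for attribution methods. *ICML.*
- Sahraee-Ardakan, M., Delbracio, M., Milanfar, P. (2026). The geometry of noise: Why diffusion models don't need noise conditioning. arXiv:2602.18428.
- Shen, Z. (2026). A statistical theory for blind denoising: Minimax estimation of the noise level from a single sample. arXiv:2609.33008.
- Súkeník, P., Kuvshinov, A., Günnemann, S. (2022). Intriguing properties of input-dependent randomized smoothing. *ICML.*
- Terrell, G. R., Scott, D. W. (1992). Variable kernel density estimation. *Annals of Statistics.*
- Vempala, S., Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS.*
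- Webb, A. R. (1994). Functional approximation by feed-forward networks: A least-squares approach to generalization. *IEEE Transactions on Neural Networks.*
- Yang, S., Dong, Y., Ward, R., Dhillon, I., Sanghavi, S., Lei, Q. (2023). Sample efficiency of data augmentation consistency regularization. *AISTATS.*
- Zheng, S., Song, Y., Leung, T., Goodfellow, I. (2016). Improving the robustness of deep neural networks via stability training. *CVPR.*

## A Background materials

Below, $c,C>0$ are constants that do not depend on $d$. They may depend on the fixed quantities of Sec. 3 and on a fixed test point $t$.

**Concentration.** Under a density $e^{-V}$ with $\nabla^2V\succeq\alpha I$, every $a$-Lipschitz function $f$ satisfies
$$\mathbb E e^{f-\mathbb Ef}\le e^{a^2/(2\alpha)}\tag{5}$$
(Bakry et al., 2014, Ch. 5). Consequently $\operatorname{Var}f\le a^2/\alpha$, and each tail of $f-\mathbb Ef$ at distance $x$ has probability at most $e^{-\alpha x^2/(2a^2)}$. By successive conditioning, adding independent $N(0,vI)$ noise preserves these bounds with $1/\alpha$ replaced by $1/\alpha+v$.

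**Marginals.** Let $p_T$ be the density of $T$. In the log-concave design, $V_T=-\log p_T$ is $\alpha$-strongly convex, because marginals of log-concave functions are log-concave (Prékopa, 1973). It is $L$-smooth, because $e^{L|s|^2/2}p_T(s)$ is an integral of log-convex functions. Its minimizer $s^*$ satisfies $\alpha\mathbb E|T-s^*|^2\le\mathbb E[(T-s^*)\cdot\nabla V_T(T)]=k$, so $|s^*|^2\le k/\alpha$. Hence
$$c\,e^{-L|s|^2}\le p_T(s)\le C\,e^{-\alpha|s|^2/4}.\tag{6}$$

**Likelihood ratios.** Let $p,q$ be positive densities and $U\sim p$. Since $\mathbb E[\log(q/p)(U)]_+\le\mathbb E(q/p)(U)=1$, Markov's inequality gives
$$\mathbb P\big(q(U)/p(U)<e^{-x}\big)\le\frac{\mathrm{KL}(p\|q)+1}{x},\qquad x>0.\tag{7}$$

## B Theoretical results

### B.1 Three lemmas for the log-concave design

Let $p_s$ be the density of $U$ given $T=s$, and let $p_{s,v}=p_s*\varphi_v$. We write $P_s$ and $P_{s,v}$ for the corresponding laws. The Hessian of $-\log p_s$ lies between $\alpha I$ and $LI$.

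**Lemma 1.** For all $s,s'$, $\theta>0$ and $v>0$,
$$\int p_{s,v}^{1+\theta}\,p_{s',v}^{-\theta}\le\exp\Big(\frac{\theta(1+\theta)L^2|s-s'|^2}{2\alpha}\Big).$$

*Proof.* The map $(x,y)\mapsto x^{1+\theta}y^{-\theta}$ is jointly convex. By Jensen's inequality, it suffices to bound $\int p_s^{1+\theta}p_{s'}^{-\theta}$. The function $f=\log(p_s/p_{s'})$ is $a$-Lipschitz with $a=L|s-s'|$. Under $P_s$ we have $\mathbb Ee^{-f}=1$, so (5) gives $\mathbb Ef\le a^2/(2\alpha)$. Now apply (5) to $\theta f$. ∎

Bounds of the order in the next lemma are familiar from the discretization of Langevin dynamics (Vempala & Wibisono, 2019). We give a direct proof.

**Lemma 2.** $\mathrm{KL}(p_t\|p_{s,v})\le2L^2dv^2+L^2|s-t|^2/\alpha$.

*Proof.* First take $s=t$. Write $p_t=e^{-F}$, $G=\nabla F$ and $H=\nabla^2F$, and let $\mathcal H_rf=f*\varphi_r$. Expectations are under $P_t$. We use the identity $\mathbb E\operatorname{div}Z=\mathbb E[Z\cdot G]$ for $C^1$ vector fields $Z$ that, with their derivatives, grow at most polynomially. It gives $\mathbb E|G|^2=\mathbb E\operatorname{tr}H\le Lm$.

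In $p_{t,v}(u)=\mathbb E_\xi e^{-F(u+\sqrt v\xi)}$, shift $\xi$ by $-\sqrt v\,G(u)$. Jensen's inequality and then $L$-smoothness yield
$$-\log p_{t,v}(u)\le\tfrac v2|G|^2+\mathbb E_\xi F(u+\sqrt v\xi-vG)\le\tfrac v2|G|^2+\mathcal H_vF-v\,G\cdot\mathcal H_vG+\tfrac{Lv^2}2|G|^2,$$
where $G$, $\mathcal H_vF$ and $\mathcal H_vG$ are evaluated at $u$.

Put $\chi(r)=\mathbb E[G\cdot\mathcal H_rG]=\mathbb E[\mathcal H_r\Delta F]$. The heat equation gives $\mathbb E[\mathcal H_vF-F]=\frac12\int_0^v\chi(r)\,dr$. Therefore
$$\mathrm{KL}(p_t\|p_{t,v})\le\tfrac v2\big(\chi(0)-\chi(v)\big)+\tfrac12\int_0^v\big(\chi(r)-\chi(v)\big)dr+\tfrac12L^2mv^2 .$$
For $r>0$, apply the identity to $Z=G_j\,\mathcal H_r\nabla G_j$ and sum over $j$:
$$2\chi'(r)=\mathbb E[G\cdot\Delta\mathcal H_rG]=\mathbb E[G^\top(\mathcal H_rH)G]-\mathbb E\operatorname{tr}(H\,\mathcal H_rH).$$
Both terms lie in $[0,L^2m]$, so $|\chi'|\le L^2m/2$. It follows that $\mathrm{KL}(p_t\|p_{t,v})\le(\frac14+\frac18+\frac12)L^2mv^2\le L^2dv^2$.

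For general $s$, the Donsker–Varadhan inequality gives
$$\mathrm{KL}(p_t\|p_{s,v})=\mathrm{KL}(p_t\|p_{t,v})+\mathbb E\log\frac{p_{t,v}}{p_{s,v}}\le2\,\mathrm{KL}(p_t\|p_{t,v})+\log\int\frac{p_{t,v}^2}{p_{s,v}} .$$
Lemma 1 with $\theta=1$ bounds the last term. ∎

**Lemma 3.** Fix $t$. There are sets $\mathcal B\subset\mathbb R^m$ with $P_t(\mathcal B)\to1$ such that, for large $d$, all $s$ and all $v\in[d^{-1/3},\bar\ell]$,
$$P_{s,v}(\mathcal B)\le\exp\big(-c\,dv^2+\alpha|s-t|^2/16\big).$$

*Proof.* Let $f(u)$ be the distance from $u$ to the mean of $P_t$. Put $\varrho^2=\int f^2\,dP_t\le m/\alpha$ and $\sigma^2=1/\alpha+\bar\ell$. Let $\mathcal B=\{f\le\varrho+d^{1/12}\}$. Then $P_t(\mathcal B)\to1$ by (5).

Under $P_{t,v}$ we have $\mathbb Ef^2=\varrho^2+mv\le m\sigma^2$ and $\operatorname{Var}f\le\sigma^2$. Hence
$$\mathbb Ef\ge\sqrt{\varrho^2+mv}-\sigma\ge\varrho+\frac{v\sqrt m}{2\sigma}-\sigma .$$
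Since $v\sqrt d\ge d^{1/6}$, this exceeds $\varrho+d^{1/12}$ by at least $v\sqrt d/(4\sigma)$ for large $d$. The tail bound gives $P_{t,v}(\mathcal B)\le e^{-dv^2/(32\sigma^4)}$.

By Cauchy–Schwarz and Lemma 1, $P_{s,v}(\mathcal B)\le P_{t,v}(\mathcal B)^{1/2}e^{L^2|s-t|^2/(2\alpha)}$. The left side is at most one, so we may raise the right side to the power $\alpha^2/(8L^2)\le1$. ∎

### B.2 Reduction to a concentration statement

Fix $t\notin\mathcal E$, and draw $U$ from its law given $T=t$. By (3), $g^*(t,U)=\int\tau W/\int W$ for a random weight function $W$ on $\mathbb R^k\setminus\mathcal E$.

In the log-concave design we take
$$W(s)=w(s)\,p_T(s)\,\varphi_{\lambda(s)}(t-s)\,\frac{p_{s,\lambda(s)}(U)}{p_t(U)} .$$
For any measurable family of sets $\mathcal A_s\subset\mathbb R^m$, Fubini's theorem gives
$$\mathbb E\int W(s)\mathbf 1\{U\in\mathcal A_s\}\,ds\le\int p_T(s)\,\varphi_{\lambda(s)}(t-s)\,P_{s,\lambda(s)}(\mathcal A_s)\,ds.\tag{8}$$
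So events at a clean input can be controlled through their probabilities under the training law.

In the binary design, let $q$ be the probability mass function of $U$. We take
$$W(s)=w(s)\,p_T(s)\,\lambda(s)^{-d/2}e^{-|t-s|^2/(2\lambda(s))}\,\Gamma(\lambda(s)),\qquad\Gamma(v)=\sum_u\frac{q(u)}{q(U)}e^{-|u-U|^2/(2v)} .$$
The function $\Gamma$ is nondecreasing and at least one. Summing over the hypercube gives
$$\mathbb E\Gamma(v)\le(1+e^{-1/(2v)})^m.\tag{9}$$

We say that $W$ *concentrates at* $s_0$ if the share of $\int W$ outside each neighborhood of $s_0$ tends to zero in probability. The function $\tau$ is bounded and continuous, and $p_T$ has an integrable upper bound that does not depend on $d$. By dominated convergence, the norm limits in Propositions 1 and 2 follow once $W$ concentrates at the claimed point for almost every $t$.

### B.3 Proof of Proposition 1

**Part (a).** For the binary design, this is Proposition 2 with $\kappa=0$, which is proved independently in Appendix B.4.

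For the log-concave design, let $S$ be the ball of radius $\sqrt\varepsilon$ around $t$, and let $\bar p$ be the average of $p_{s,\lambda(s)}$ over $s\in S$. On $S$ we have $\lambda(s)\asymp\varepsilon$ and $\varphi_{\lambda(s)}(t-s)\ge c\,\varepsilon^{-k/2}$. With (6), this gives $\int W\ge c\,\bar p(U)/p_t(U)$.

By Lemma 2 and convexity, $\mathrm{KL}(p_t\|\bar p)\le C(1+d\varepsilon^2)=o(1/\varepsilon)$. Then (7) shows that $\int W\ge e^{-o_p(1/\varepsilon)}$. On the other hand, for every $\delta>0$, (8) gives
$$\mathbb E\int_{|s-t|>\delta}W\le\sup_{v\le\varepsilon\bar\ell}v^{-k/2}e^{-\delta^2/(2v)}\le C_\delta\,e^{-\delta^2/(4\varepsilon\bar\ell)}.$$
So $W$ concentrates at $t$.

**Part (b): comparison sets.** Fix $t\notin\mathcal E$ with a unique nearest point $\Pi(t)$, and let $D=|t-\Pi(t)|>0$. The compact sets
$$\mathcal C_\delta=\{s:|s-t|\le D+2\delta,\ \ell(s)\le\delta\}$$
decrease to $\{\Pi(t)\}$ as $\delta\downarrow0$. We therefore fix $\delta\in(0,1]$ and show that the share of $\int W$ outside $\mathcal C_\delta$ tends to zero in probability.

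Let $K\ge1$ be a constant, chosen below. Since $h/\varepsilon\to0$, for large $d$ we have $2Kh<\lambda(t)$ and $Kh/\varepsilon\le\delta$. It thus suffices to remove the points with $\lambda(s)>Kh$, and the points with $\lambda(s)\le Kh$ and $|s-t|>D+2\delta$.

For $0<v\le Kh$, take the first point of the segment from $\Pi(t)$ to $t$ at which $\lambda=(1+\frac1{2d})v$. It exists by the intermediate value theorem. Let $S_v$ be the ball of radius $v/(2d\operatorname{Lip}(\ell))$ around it. This ball has volume $c\,(v/d)^k$, and for large $d$,
$$v\le\lambda(s')\le(1+1/d)\,v,\qquad|s'-t|\le D+\delta\qquad\text{for all }s'\in S_v.\tag{10}$$
In particular $\lambda(s')^{-d/2}\ge e^{-1/2}v^{-d/2}$, and so $\varphi_{\lambda(s')}\ge e^{-1/2}\varphi_v$ on $\mathbb R^d$.

**Part (b): binary design.** Integrating over $S_v$ gives, for all $v\le Kh$,
$$\int W\ge c\,(v/d)^k\,v^{-d/2}e^{-(D+\delta)^2/(2v)}\,\Gamma(v).\tag{11}$$
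With $v=h=1/d$, we get $\int W\ge d^{d/2}e^{-Cd}$, where $C$ does not depend on $K$. By (9), the set $\{\lambda>K/d\}$ has expected mass at most $(d/K)^{d/2}2^d$. Its share therefore vanishes if $\sqrt K>2e^C$.

Now let $v=\lambda(s)\le K/d$ and $|s-t|>D+2\delta$. Dividing by (11) gives
$$\frac{W(s)}{\int W}\le C\,p_T(s)\,(d/v)^ke^{-\delta^2/(2v)}.$$
Since $d\le K/v$, the factor multiplying $p_T(s)$ tends to zero uniformly in $s$. This settles the binary design.

**Part (b): log-concave design.** Now $dh^2=1/h$. Let $\bar p_v$ be the average of $p_{s',v}$ over $s'\in S_v$. By (6) and (10), for all $v\le Kh$,
$$\int W\ge c\,(v/d)^k\,v^{-k/2}e^{-(D+\delta)^2/(2v)}\,\frac{\bar p_v(U)}{p_t(U)}.\tag{12}$$

*1. The denominator.* Fix $\zeta>0$. Lemma 2 and convexity give $\mathrm{KL}(p_t\|\bar p_h)\le C/h$. By (7) and (12) with $v=h$, there is a constant $M>0$, independent of $K$, such that the event
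$$\Omega=\Big\{\int W\ge e^{-M/h}\Big\}\cap\{U\in\mathcal B\}$$
has probability at least $1-\zeta$ for large $d$. Here $\mathcal B$ is the set from Lemma 3.

Call a possibly random set $N$ *negligible* if $\mathbb E[\mathbf 1_\Omega\int_NW]=O(e^{-2M/h})$. On $\Omega$, the expected share of such a set is $O(e^{-M/h})$, which tends to zero.

*2. Large noise levels.* By (6), (8) and Lemma 3,
$$\mathbb E\Big[\mathbf 1_\Omega\int_{\lambda>Kh}W\Big]\le C\,h^{-k/2}e^{-cK^2/h}.$$
Choose $K$ so that $\{\lambda>Kh\}$ is negligible.

*3. Distant points.* If $v\le Kh$ and $|s-t|>R\ge1$, then $\varphi_v(t-s)\le Ce^{-R^2/(4Kh)}$. By (8), we can choose $R$ so that $\{\lambda\le Kh,\ |s-t|>R\}$ is negligible.

*4. Dependence between $T$ and $U$.* It remains to treat
$$N_0=\{s:\lambda(s)\le Kh,\ D+2\delta<|s-t|\le R\}.$$
For $s\in N_0$, put $v=\lambda(s)$ and $\mathcal A_s=\{u:p_{s,v}(u)>e^{\delta^2/v}\,\bar p_v(u)\}$. Markov's inequality, the convexity of $y\mapsto y^{-\theta}$ and Lemma 1 give, for every $\theta>0$,
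$$P_{s,v}(\mathcal A_s)\le e^{-\theta\delta^2/v}\int p_{s,v}^{1+\theta}\,\bar p_v^{-\theta}\le C_{\theta,R}\,e^{-\theta\delta^2/(Kh)}.$$
Also $\varphi_v(t-s)\le C$, since $|s-t|\ge D$. Take $\theta=2MK/\delta^2$. Then $\{s\in N_0:U\in\mathcal A_s\}$ is negligible by (8).

*5. Comparison at equal noise levels.* Let $s\in N_0$ with $U\notin\mathcal A_s$, and put $v=\lambda(s)$. Dividing by (12) gives
$$\frac{W(s)}{\int W}\le C\,p_T(s)\Big(\frac dv\Big)^k\exp\Big(-\frac{(D+2\delta)^2-(D+\delta)^2-2\delta^2}{2v}\Big)\le C\,p_T(s)\Big(\frac dv\Big)^ke^{-\delta^2/(2v)}.$$
Since $d=h^{-3}\le(K/v)^3$ and $v\le Kh\to0$, the factor multiplying $p_T(s)$ tends to zero uniformly in $s$.

Thus, on $\Omega$, the share outside $\mathcal C_\delta$ tends to zero in probability. Since $\zeta$ was arbitrary, $W$ concentrates at $\Pi(t)$. ∎

### B.4 Proof of Proposition 2

**1. The minimizer.** Let $t$ range over a compact set disjoint from $\mathcal E$. If $\ell(s)$ is small enough, then $|s-t|\ge c$, because $\ell$ is Lipschitz. So, uniformly in such $t$ and in $|a|\le1$,
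$$J_t(s)+a\log\ell(s)\ge\frac c{\ell(s)}-C|\log\ell(s)|\to\infty\qquad\text{as }\ell(s)\to0.\tag{13}$$
Since $\ell$ is bounded, also $J_t(s)\to\infty$ as $|s|\to\infty$. Minimizers therefore exist and lie in a fixed compact subset of $\{\ell>0\}$. It follows that $j(t)=\min J_t$ is locally Lipschitz off $\mathcal E$, and hence differentiable almost everywhere.

For $\kappa=0$ the only minimizer is $t$. Let $\kappa>0$, let $j$ be differentiable at $t$, and let $s$ be a minimizer. The function $t'\mapsto J_{t'}(s)-j(t')$ is nonnegative and vanishes at $t$. Therefore $\nabla j(t)=(t-s)/\ell(s)$, and
$$j(t)=\tfrac12\ell(s)|\nabla j(t)|^2+\kappa\psi(\ell(s)).$$
The right side is strictly increasing in $\ell(s)$. This determines $\ell(s)$, and then $s=t-\ell(s)\nabla j(t)$. So the minimizer is unique.

If $\ell$ is differentiable at $t$, the gradient of $J_t$ at $s=t$ is $\kappa\psi'(\ell(t))\nabla\ell(t)$. Hence $\Pi_\kappa(t)\ne t$ when $\nabla\ell(t)\ne0$.

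**2. Large $\kappa$.** Let $s_0$ be the unique point of $\arg\min\ell$ nearest to $t$, and let $s$ minimize $J_t$. From $J_t(s)\le J_t(t)$ we get $\ell(s)\le\ell(t)$. The segment $[t,s_0]$ thus contains a point with the same value of $\ell$ as $s$, and minimality gives $|s-t|\le|s_0-t|$. Comparing with any fixed $s'\notin\mathcal E$ gives $\psi(\ell(s))\le\psi(\ell(s'))+O(1/\kappa)$, so $\ell(s)\to\min\ell$. Together these facts imply $s\to s_0$.

**3. Expansion of the weights.** In both designs $\varepsilon\to0$. We claim that, up to a factor that does not depend on $s$,
$$W(s)=w(s)\,p_T(s)\exp\Big(-\frac{J_t(s)+a_d\log\ell(s)+e_d(s)}{\varepsilon}\Big),\tag{14}$$
where $a_d\to0$ and $\sup_s|e_d(s)|\to0$ in probability.

In the Gaussian design, take $a_d=k\varepsilon/2$. For $v=\varepsilon\ell(s)$,
$$-\varepsilon\log\frac{\varphi_{1+v}(U)}{\varphi_1(U)}=\frac{m\varepsilon}2\Big(\log(1+v)-\frac v{1+v}\Big)-\frac{\varepsilon v\,(|U|^2-m)}{2(1+v)} .$$
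The first term tends to $\kappa\ell(s)^2/4$ uniformly in $s$. The second is $O_p(\varepsilon^2\sqrt m)=O_p(\sqrt\varepsilon)$, also uniformly.

In the binary design, take $a_d=(d\varepsilon-\kappa)/2$ and $e_d(s)=-\varepsilon\log\Gamma(\lambda(s))$. Then $\sup|e_d|\le\log\Gamma(\varepsilon\bar\ell)$. By (9) and Jensen's inequality, this has mean at most $m\,e^{-1/(2\varepsilon\bar\ell)}$, which tends to zero because $\varepsilon=O(1/d)$.

**4. Concentration.** Fix a neighborhood of $\Pi_\kappa(t)$. By (13), there is $\ell_1>0$ such that $J_t+a_d\log\ell\ge j(t)+1$ on $\{\ell<\ell_1\}$ for large $d$. On $\{\ell\ge\ell_1\}$, the term $a_d\log\ell$ tends to zero uniformly, and $J_t$ is continuous and coercive.

Hence there is $\delta>0$ such that, with probability tending to one, the numerator in the exponent of (14) is at least $j(t)+2\delta$ outside the neighborhood, and at most $j(t)+\delta$ on a fixed small ball around $\Pi_\kappa(t)$. The share outside the neighborhood is then at most $Ce^{-\delta/\varepsilon}\to0$. ∎

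### B.5 Proof of Proposition 3

Write $\tilde X=(\tilde T,\tilde U)$. Given $(T,\tilde T)$, the coordinates of $\tilde U$ are i.i.d. and symmetric, with variance $1+\lambda$, where $\lambda=\lambda(T)$. The conditional variance of $\tilde U_j^2$ is $2(1+\lambda)^2$ for noise and $3(1+\lambda)^3-(1+\lambda)^2$ for dropout. In both cases it is at least $2$ and tends to $2$ uniformly. Moreover $\tilde T\to T$ in $L_4$.

**1. Conditioning.** Write a quadratic polynomial as
$$g=f_0(t)+\sum_jf_j(t)u_j+\sum_{i<j}\beta_{ij}u_iu_j+\sum_j\beta_{jj}\frac{u_j^2-1}{\sqrt2},$$
so that $\|g\|^2=\|f_0\|^2+\sum_j\|f_j\|^2+|\beta|^2$. The summands are conditionally uncorrelated given $(T,\tilde T)$. The conditional variance and the conditional mean of $g(\tilde X)$ give, respectively,
$$\mathbb Eg(\tilde X)^2\ge\sum_j\mathbb Ef_j(\tilde T)^2+|\beta|^2,\qquad\mathbb Eg(\tilde X)^2\ge\mathbb E\Big(f_0(\tilde T)+\frac\lambda{\sqrt2}\sum_j\beta_{jj}\Big)^2 .$$
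For small $\varepsilon$, every quadratic $f$ in $k$ variables satisfies $\mathbb Ef(\tilde T)^2\ge\|f\|^2/2$. Since $(\sum_j\beta_{jj})^2\le m|\beta|^2$, we obtain
$$\|g\|^2\le C\,d\;\mathbb Eg(\tilde X)^2.\tag{15}$$

**2. The population fit.** By (15), the risk $\mathbb E(\tau(T)-g(\tilde X))^2$ is strictly convex on the class. It is invariant under signed permutations of the coordinates of $u$. Its minimizer therefore has the form
$$g^\circ=f(t)+b_dQ(u),\qquad Q(u)=\frac{|u|^2-m}{m\varepsilon}.$$
We have $\mathbb E[Q(\tilde U)\mid T,\tilde T]=\ell(T)$. So the risk of $g^\circ$ is
$$\mathbb E\big(\tau(T)-f(\tilde T)-b_d\,\ell(T)\big)^2+b_d^2\sigma_d^2,\qquad\sigma_d^2=\frac{2+o(1)}{m\varepsilon^2}.$$

If $\ell$ is constant, the intercept absorbs it. Then $b_d=0$ and $f\to\mathsf P\tau$.

Otherwise $\ell^\perp\ne0$, because a bounded nonconstant function is not a polynomial. Minimizing over $f$ is a least-squares problem of fixed dimension, whose coefficients converge as $\tilde T\to T$. Hence
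$$b_d=\frac{\langle\tau^\perp,\ell^\perp\rangle+o(1)}{\|\ell^\perp\|^2+o(1)+\sigma_d^2}\to b,\qquad f\to\mathsf P\tau-b\,\mathsf P\ell .$$

On clean inputs, $Q(U)$ is independent of $T$, with mean zero and variance $2/(m\varepsilon^2)$. Thus
$$\|g^\circ-\tau\|^2=\|f-\tau\|^2+\frac{2b_d^2}{m\varepsilon^2},\qquad\mathbb Eg^\circ(X)=\mathbb Ef(T).$$
These quantities have the claimed limits. For $\kappa=0$ we use $b_d=O(\sigma_d^{-2})$. In all cases $\|g^\circ\|=O(1)$.

**3. Sampling error.** Use the Hermite basis of the class, which is orthonormal on clean inputs. It has $O(d^2)$ elements, with uniformly bounded fourth moments under $\tilde X$. Let $\Sigma\gamma=y$ and $\hat\Sigma\hat\gamma=\hat y$ be the population and empirical normal equations.

Each entry of $\hat\Sigma$ and $\hat y$ is an unbiased i.i.d. average with variance $O(1/n)$. So $\|\hat\Sigma-\Sigma\|_F=O_p(d^2/\sqrt n)=o_p(1/d)$ and $|\hat y-y|=O_p(d/\sqrt n)$. By (15), $\Sigma\succeq I/(Cd)$, and hence $\|\hat\Sigma^{-1}\|_{\rm op}=O_p(d)$. Since $|\gamma|=\|g^\circ\|=O(1)$,
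$$\|\hat g-g^\circ\|=\big|\hat\Sigma^{-1}\big(\hat y-y-(\hat\Sigma-\Sigma)\gamma\big)\big|=O_p(d^3/\sqrt n)=o_p(1).$$
The limits for $g^\circ$ therefore carry over to $\hat g$. ∎

### B.6 Proof of Proposition 4

**(a)** Expanding the square gives
$$\mathcal L(g)-\mathcal L_{\rm a}(g)=-2\,\mathbb E\big[\rho\,(\phi-g(X))(g(\tilde X)-g(X))\big].$$
This vanishes for affine $g$, because $\mathbb E[\tilde X\mid X,A,Y]=X$.

**(b)** By (1), $\mathcal L_{\rm a}(g)$ equals $\mathbb E[w(g-\tau)^2]+\mathbb E[w(g(\tilde X)-g(X))^2]$ plus a constant. In $\mathcal L_{\rm a}(g_{\rm a})\le\mathcal L_{\rm a}(f)$, drop the nonnegative penalty of $g_{\rm a}$ and use $w\le1$. Finally, $\mathbb E|\tilde T-T|^2$ equals $k\,\mathbb E\lambda(T)$ for noise and $\mathbb E[\lambda(T)|T|^2]$ for dropout.

**(c)** Given $\Lambda=v$, the risk is (2) with constant noise level $v$, so its minimizer is (3) with $\lambda\equiv v$. By independence, the factor $\mathbb E\varphi_v(u-U)$ cancels.

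For $t$ in the support of $T$ and $\delta>0$, the weight on $\{|T-t|>2\delta\}$, relative to the weight on $\{|T-t|\le\delta\}$, is $O(e^{-3\delta^2/(2v)})$. Since $\tau$ is bounded and continuous, this gives the limit as $v\to0$. The limit as $v\to\infty$ follows from $e^{-|t-T|^2/(2v)}\to1$ and dominated convergence. ∎
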